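\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,microtype}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Ek}{\mathbb E_k}
\newcommand{\Et}{\mathbb E_{t-1}}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\CC}{\mathsf C}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pihat}{\widehat\pi}
\newcommand{\piout}{\overline\pi}
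\newcommand{\ghat}{\widehat g}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Expl}{\operatorname{Expl}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rem}{\operatorname{Rem}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\setlist[enumerate]{label=(\alph*),leftmargin=2em,itemsep=0.2em,topsep=0.4em}

\title{Sharp Groupwise Comparison Guarantees\\ for Preference-Based Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An aligned policy can serve different lotteries over responses to different users. A natural requirement is that no group of users noticeably prefer a fixed feasible lottery to what it is served. Brodkey, Tamez, and Roth (BTR) show that this requirement gives every group the optimal distortion factor. With $m$ responses, a KL radius $\tau$, $K$ overlapping groups, and $T$ actively sampled comparisons, they meet it up to an error of order $\sqrt{m(\tau+\log K+\log\log T)/(Tp_k)}$ on a group of mass $p_k$. We replace the numerator by a quantity determined by the geometry of the feasible set and the overlap among the groups. Up to a universal constant, our bound is never larger than BTR's, and it can be arbitrarily smaller: its leading term is independent of $m$ for geometrically decaying references, and independent of $K$ for groups with bounded VC dimension and masses bounded below. We prove a matching lower bound, for large $T$ and $m\ge3$, for every reference lottery, every radius, and every group family closed under intersection. Both results have counterparts for passive sampling.
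\end{abstract}

\section{Introduction}
\label{sec:introduction}

Preference-based alignment learns from pairwise comparisons, although the quantity of interest is usually the utility that users obtain. G\"olz, Haghtalab, and Yang (GHY)~\citep{golz2025} measure the resulting welfare loss by \emph{distortion}. Under individual Bradley--Terry preferences, they show that the best possible factor is attained by Nash learning from human feedback \citep{munos2024}, which serves a lottery that no feasible lottery beats in expectation.

Brodkey, Tamez, and Roth (BTR)~\citep{brodkey2026} extend this guarantee to overlapping groups of users. Their algorithm, Groupwise Learning from Human Feedback (GLHF), outputs one policy with small \emph{exploitability} on every group: no fixed feasible lottery has much advantage over it within that group. Each group then obtains GHY's factor, up to a statistical error. The factor is optimal, so the remaining question is how many comparisons it takes to make the error small.

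BTR's error bound counts responses and groups. It pays as much for a response that the KL constraint all but forbids as for a likely one, and as much for two nearly identical groups as for two disjoint ones. No lower bound accompanies it. We ask what the error should be for a \emph{given} reference, radius, and family of groups.

\subsection{Our model and contribution}

We use BTR's model. There are $m$ responses and $K$ groups, and every lottery must lie in a KL ball of radius $\tau$ around a reference $\piref$. Each of $T$ independent users compares one pair, which is either uniformly random (\emph{passive} sampling) or chosen by the learner (\emph{active} sampling). Put $R=\binom m2$ in the first case and $R=m$ in the second, and let $H=\tau+\log(4K/\delta)$. Theorem~1 of BTR states that, with probability at least $1-\delta$, every group $k$, of mass $p_k$, has exploitability
\begin{equation}
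O\!\left(\sqrt{\frac{R\,(H+\log\log(eT))}{Tp_k}}+\frac{R\,(H+\log\log(eT))}{Tp_k}\right).
\label{eq:btr}
\end{equation}
To our knowledge this is the best previous bound for the problem.

\paragraph{A sharper simultaneous guarantee.}
We give an algorithm, Perturbed GLHF, that replaces \eqref{eq:btr} by
\[
O\!\left(\frac{\CC_\star}{\sqrt{Tp_k}}+\frac{RH}{Tp_k}\right),
\qquad
\CC_\star=\omega_\star+D_\star\left(\Gamma+\sqrt{\log(1/\delta)}\right)
\]
(Theorem~\ref{thm:upper}). Here $\omega_\star$ and $D_\star$ are the Gaussian width and the diameter of the feasible set, measured against the noise of the sampling protocol, and $\Gamma$ is the Gaussian width of the normalized group indicators. Always $\CC_\star\le3\sqrt{RH}$. Table~\ref{tab:rates} lists cases in which $\CC_\star$ is much smaller. The algorithm does not need to know the group masses or how the groups overlap. The same improvement carries over to the error term of each group's welfare guarantee.

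\begin{table}[htbp]
\centering\small
\begin{tabular}{lllll}
\toprule
Reference and radius & Groups & Sampling & BTR & This paper\\
\midrule
Arbitrary, $\tau\le1$ & Arbitrary & Either & $R\log K$ & $\tau R\log K$\\
Uniform, $\tau=\Theta(1)$ & Arbitrary & Active & $m\log K$ & $m\,(1+\log K/\log^2m)$\\
Uniform, $\tau=\Theta(1)$ & Arbitrary & Passive & $m^2\log K$ & $(m/\log m)^2(1+\log K/\log^2m)$\\
Geometric, $\tau=\Theta(1)$ & Arbitrary & Active & $m\log K$ & $\log K$\\
Geometric, $\tau=\Theta(1)$ & VC dim.\ $v$ & Active & $m\log K$ & $v\log(e/p_{\min})$\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the order of $N$ in the leading error term $\sqrt{N/(Tp_k)}$, for constant $\delta$ and $K\ge2$. The BTR column omits their additional $\log\log T$ term. The last column follows from Proposition~\ref{prop:examples}.}
\label{tab:rates}
\end{table}

\paragraph{A matching lower bound.}
Theorem~\ref{thm:lower} shows that $\CC_\star$ is the correct leading coefficient, up to a universal constant. The result holds separately for each reference, each radius, each context distribution, and each \emph{spanning} family of groups. Spanning families include partitions, hierarchies, and all families closed under intersection. The hard instances obey the Bradley--Terry model, and the active learner may choose pairs in any way.

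\paragraph{What remains open.}
The lower bound requires $m\ge3$ and large $T$, and it concerns exploitability rather than welfare. For families that are not spanning, we prove that every term of $\CC_\star$ is necessary except possibly $D_\star\Gamma$. Our constants are larger than BTR's. Our algorithm is also slower than GLHF and takes $\delta$ as an input.

\paragraph{Connections to prior work.}
We keep GLHF's rule for mixing group specialists and its conversion from comparisons to welfare. Gaussian perturbations come from online learning \citep{abernethy2014,block2022}, and designs that minimize Gaussian width come from pure exploration in bandits \citep{katzsamuels2020}. Section~\ref{sec:related} describes these sources and the closest results on multigroup learning.

\section{Preliminaries}
\label{sec:model}

The responses, or \emph{alternatives}, are $\mathcal A=\{1,\ldots,m\}$ with $m\ge2$. A random user has an observed context $X$ and a hidden utility vector $U\in[0,1]^m$. Logarithms are natural, and $\one$ is the all-ones vector.

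\paragraph{Lotteries, policies, and groups.}
A \emph{lottery} is a distribution on $\mathcal A$, and a \emph{policy} maps contexts to lotteries. The learner knows indicators $G_1,\ldots,G_K$ of groups that together cover all contexts. Let $p_k:=\Pr(G_k(X)=1)>0$ and $p_{\min}:=\min_kp_k$, and write $\Ek$ for expectation given $G_k(X)=1$. A policy is \emph{group-conditioned} if it uses only the values of these indicators.

\paragraph{The feasible set.}
Fix a full-support lottery $\piref$ and a radius $\tau>0$, and define
\[
\B:=\{q:\KL(q\|\piref)\le\tau\},\qquad h(y):=\max_{q\in\B}q^\top y .
\]
A policy is \emph{feasible} if its values lie in $\B$. The set $\B$ is compact and convex. We call a point of $\B$ \emph{interior} if it is interior relative to the hyperplane $\one^\top q=1$; the reference is such a point.

\paragraph{Comparisons and exploitability.}
Let $M_{ab}(x)$ be the probability that a user with context $x$ chooses $a$ from the pair $\{a,b\}$, minus the probability that the user chooses $b$. With $M_{aa}=0$, the matrix $M(x)$ is antisymmetric. BTR define the exploitability of a policy on group $k$ as
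\[
\Expl_k(\pi):=\max_{q\in\B}\Ek[q^\top M(X)\pi(X)]=h\bigl(\Ek[M(X)\pi(X)]\bigr).
\]

\paragraph{Sampling protocols.}
Users arrive independently, $T\ge2$ in all. The learner sees each context and then the winner of one comparison. Under \emph{passive} sampling the pair is uniform, and $R:=\binom m2$. Under \emph{active} sampling the learner chooses the pair from the history and the current context, and $R:=m$. BTR's active protocol is the special case that draws one alternative from the current policy and the other uniformly from the rest. Throughout, $\delta\in(0,1)$ and $H:=\tau+\log(4K/\delta)$.

\paragraph{A utility model for welfare.}
Group welfare is $W_k(\pi):=\Ek[\pi(X)^\top U]$, with benchmark $W_k^\star:=\max_{q\in\B}W_k(q)$. Our upper bound on exploitability does not use the following assumption.

\begin{assumption}[Individual Bradley--Terry comparisons]
\label{ass:bt}
For some $\beta>0$, a user $(X,U)$ chooses $a$ over $b$ with probability $1/(1+e^{-\beta(U(a)-U(b))})$. Thus $M_{ab}(x)=\E[\phi(U(a)-U(b))\mid X=x]$, where $\phi(t):=\tanh(\beta t/2)$.
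\end{assumption}

\paragraph{Widths and diameters.}
For a positive semidefinite matrix $\Sigma$, let $\|v\|_\Sigma^2:=v^\top\Sigma v$ and
\[
\omega(\Sigma):=\E_{\gamma\sim N(0,\Sigma)}[h(\gamma)],\qquad
D(\Sigma):=\max_{q,q'\in\B}\|q-q'\|_\Sigma .
\]
Both functions are monotone in the semidefinite order and subadditive, and both scale by $\sqrt c$ when $\Sigma$ is multiplied by $c>0$. For $\omega$ this follows from Jensen's inequality and the sublinearity of $h$.

Two kinds of covariance will occur. For a full-support lottery $\rho$, called a \emph{design}, let $\Sigma_\rho:=\diag(1/\rho(a))$. For a lottery $\pi$, define $Q_\pi$ by
\[
v^\top Q_\pi v:=\tbinom m2\|v\wedge\pi\|^2,\qquad
\|v\wedge\pi\|^2:=\sum_{a<b}(v_a\pi_b-v_b\pi_a)^2=\|v\|_2^2\|\pi\|_2^2-(v^\top\pi)^2 .
\]
Finally, let $\zeta^\circ\in\R^K$ be centered Gaussian with $\E[\zeta_j^\circ\zeta_k^\circ]=\E[G_j(X)G_k(X)]/\sqrt{p_jp_k}$.

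\begin{definition}[Comparison complexity]
\label{def:complexity}
The \emph{group width} is $\Gamma:=\E\max_k|\zeta_k^\circ|$. Set
\[
(\omega_\star,D_\star):=
\begin{cases}
\bigl(\inf_\rho\omega(\Sigma_\rho),\ \inf_\rho D(\Sigma_\rho)\bigr),&\text{active sampling},\\[0.4ex]
\bigl(\max_{\pi\in\B}\omega(Q_\pi),\ \max_{\pi\in\B}D(Q_\pi)\bigr),&\text{passive sampling}.
\end{cases}
\]
The \emph{comparison complexity} is $\CC_\star:=\omega_\star+D_\star(\Gamma+\sqrt{\log(1/\delta)})$. We write $\CC(\Sigma)$ for the same expression with $\omega(\Sigma)$ and $D(\Sigma)$.
\end{definition}

\section{Sharp simultaneous guarantees}
\label{sec:results}

We first state the comparison guarantee and its consequence for welfare. We then show that its leading term is optimal and bound that term in several settings.

\begin{theorem}[Simultaneous comparison guarantees]
\label{thm:upper}
There is a universal constant $C$ with the following property. Under either sampling protocol, Algorithm~\ref{alg:main} returns a feasible group-conditioned policy $\piout$ such that, with probability at least $1-\delta$, every group $k$ satisfies
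\begin{equation}
\Expl_k(\piout)\le\varepsilon_{T,k}:=C\left(\frac{\CC_\star}{\sqrt{Tp_k}}+\frac{RH}{Tp_k}\right).
\label{eq:main}
\end{equation}
If the learner must follow BTR's active protocol, the same holds with $\CC(m\Id)$ in place of $\CC_\star$.
\end{theorem}

Both $\CC_\star$ and, for $R=m$, $\CC(m\Id)$ are at most $3\sqrt{RH}$ (Appendix~\ref{app:examples}). The theorem therefore implies \eqref{eq:btr}, without the $\log\log T$ terms, at every sample size. To reach exploitability $\varepsilon$, a group needs an expected $O(\CC_\star^2/\varepsilon^2+RH/\varepsilon)$ sampled members. The quantity $RH$, which multiplies $1/\varepsilon^2$ in BTR's bound, now multiplies only $1/\varepsilon$.

\paragraph{From comparisons to welfare.}
Let $L:=1/4$ and $\ell_\beta:=\phi(1)/(2\beta)$, so that $L/\ell_\beta$ is GHY's optimal distortion factor. Lemma~1 of \citet{golz2025} gives $\phi(u-v)\le2\beta(Lu-\ell_\beta v)$ for $u,v\in[0,1]$. We apply it as in Proposition~2 of BTR.

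\begin{proposition}[Simultaneous welfare guarantees]
Under Assumption~\ref{ass:bt}, on the event of Theorem~\ref{thm:upper}, every group satisfies $W_k(\piout)\ge(\ell_\beta/L)W_k^\star-\varepsilon_{T,k}/(2\beta L)$.
\end{proposition}

\begin{proof}
Let $q\in\B$ attain $W_k^\star$. Antisymmetry and GHY's inequality give
$-\varepsilon_{T,k}\le\Ek[\piout(X)^\top M(X)q]\le2\beta(LW_k(\piout)-\ell_\beta W_k^\star)$.
\end{proof}

\subsection{Why the leading term cannot be improved}

A \emph{cell} is the set of contexts with a given nonzero membership pattern, provided this set has positive probability. A family of groups is \emph{spanning} if the indicator of each cell is almost surely a linear combination of $G_1,\ldots,G_K$. Expanding $\prod_{j\in J}G_j\prod_{k\notin J}(1-G_k)$ shows that a family is spanning whenever it is closed under nonempty intersections. Examples are partitions, hierarchies, the intervals of an ordered attribute, and the conjunctions of a list of attributes.

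\begin{theorem}[Optimality for every reference and radius]
\label{thm:lower}
There is a universal constant $c>0$ with the following property. Fix a sampling protocol, $m\ge3$, a reference $\piref$, $\tau>0$, $\beta>0$, $\delta\le1/10$, a context distribution, and a spanning family of groups, which need not cover all contexts. For all sufficiently large $T$ and every learner, some instance with this context distribution satisfies Assumption~\ref{ass:bt} and makes the output $\pihat$ obey
\[
\Pr\left(\Expl_k(\pihat)>\frac{c\,\CC_\star}{\sqrt{Tp_k}}\ \text{ for some }k\right)>\delta .
\]
The learner may be randomized, may know everything fixed above, and may output any policy. The threshold on $T$ does not depend on the learner.
\end{theorem}

A single group is a spanning family. Hence, for an arbitrary family, the coefficient $\omega_\star+D_\star\sqrt{\log(1/\delta)}$ is necessary on each group separately.

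Appendix~\ref{app:lower} contains the proof. A known cyclic preference forces any successful policy to stay near one interior lottery. On top of it we place small unknown Gaussian margins. The policy can no longer profit by moving toward good responses. It can only try to offset the unknown margins, and a challenger collects whatever part of them it fails to offset.

\subsection{Beyond counting responses and groups}

The complexity $\CC_\star$ can be bounded explicitly in the settings of Table~\ref{tab:rates}.

\begin{proposition}[Explicit bounds]
\label{prop:examples}\leavevmode
\begin{enumerate}
\item Always $\omega_\star\le\sqrt{2R\tau}$, $D_\star\le\sqrt{R\min\{2,4\tau\}}$, and $3/4\le\Gamma\le\sqrt{2\log(2K)}$.
\item Let $\piref$ be uniform and $r:=2\tau/\log(1+\sqrt{2m\tau})$. Put $R':=m$ for active sampling and $R':=m+m^2r^2$ for passive sampling. Then $\omega_\star\le\sqrt{2R'\tau}$ and $D_\star\le2r\sqrt{R'}$.
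\item If $\piref(a)\le2^{1-a}$ for every $a$, then under active sampling $\omega_\star+D_\star=O(1+\tau)$.
\item If the groups have VC dimension at most $v\ge1$, then $\Gamma=O(\sqrt{v\log(e/p_{\min})})$.
\end{enumerate}
\end{proposition}

In the last two cases, $m$ and $K$ can also be removed from the second term of \eqref{eq:main}.

\begin{proposition}[Arbitrarily many responses or groups]
\label{prop:infinite}\leavevmode
\begin{enumerate}
\item Let $\piref(a)\le2^{1-a}$ for every $a$, and let $\varepsilon\in(0,1)$. Whatever the value of $m$, an active learner attains $\max_k\Expl_k\le\varepsilon$ with probability at least $1-\delta$ from $O((1+\tau)^2\log(2K/\delta)/(p_{\min}\varepsilon^2))$ comparisons.
\item Consider a countable family of groups with VC dimension at most $v\ge1$ and masses at least $p_0$. For $T\ge4$, a learner attains \eqref{eq:main} on all of them, with a larger $C$, with $\sqrt{v\log(e/p_0)}$ in place of $\Gamma$, and with $\tau+v\log T+\log(1/\delta)$ in place of $H$.
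\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:examples}.

\section{Perturbed Groupwise Learning from Human Feedback}
\label{sec:algorithm}

Like GLHF, our algorithm keeps a lottery and a weight for each group, and serves each user a mixture of the lotteries of that user's groups. GLHF updates these objects group by group. We obtain all of them from one potential function, smoothed by noise that imitates the noise in the comparisons. Similar groups receive similar noise, which is why the bound depends on $\Gamma$.

Let $n:=\lfloor T/2\rfloor$. The first $n$ users form a \emph{pilot sample}, of which we use only the contexts $X_1',\ldots,X_n'$. The next $n$ users are indexed by $t=1,\ldots,n$. The history $\mathcal F_{t-1}$ includes the pilot sample, and $\Et$ denotes expectation given this history.

\paragraph{Comparison scores.}
Write $\pi=\pihat_t(X_t)$ for the current policy at the current context. Each protocol has a score $\ghat_t\in\R^m$ and a fixed matrix $\Sigma$.

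For \emph{active} sampling, choose designs $\rho_1,\rho_2$ with $\omega(\Sigma_{\rho_1})\le2\omega_\star$ and $D(\Sigma_{\rho_2})\le2D_\star$. Let $\rho$ be the average of $\rho_1$, $\rho_2$, and the uniform lottery. Draw $A\sim\pi$ and $B\sim\rho$ independently. Put $Y=1$ if $B$ beats $A$ and $Y=-1$ if $A$ beats $B$. If $A=B$, query any pair and put $Y=0$. Then
\[
\ghat_t:=Ye_B/\rho(B),\qquad\Sigma:=\Sigma_\rho .
\]
Under BTR's active protocol, use instead $\ghat_t:=(m-1)Ye_B$ and $\Sigma:=m\Id$.

For \emph{passive} sampling we rescale BTR's score. Let $\pi_1\in\B$ maximize $\|\pi_1\|_2$, and let $\pi_2\in\B$ maximize $\|\pi_1\wedge\pi_2\|$. If $a$ wins and $b$ loses, then
\[
\ghat_t:=R\bigl(\pi(b)e_a-\pi(a)e_b\bigr),\qquad\Sigma:=5(Q_{\pi_1}+Q_{\pi_2}).
\]

Appendix~\ref{app:score} verifies that, in every case, conditional on $\mathcal F_{t-1}$ and $X_t$,
\begin{equation}
\E[\ghat_t]=M(X_t)\pi,\qquad
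\E[\ghat_t\ghat_t^\top]\preceq\Sigma\preceq10R\,\Id,\qquad
\|\ghat_t\|_1\le3R .
\label{eq:score}
\end{equation}
It also shows that $\CC(\Sigma)\le5\CC_\star$ for our active design and for passive sampling.

\paragraph{Scaling the groups.}
Let $\widehat p_k$ be the pilot frequency of group $k$, and let $\lambda:=4H/n$. For a cap $s>0$, define
\[
s_k:=\min\{s,(\widehat p_k+\lambda)^{-1/2}\},\qquad f_k:=s_kG_k,\qquad
\widehat\zeta_k:=\frac1{\sqrt n}\sum_{i=1}^nf_k(X_i')z_i,
\]
where the $z_i$ are independent standard normals. With the pilot sample held fixed, set
\[
\Lambda(s):=\sqrt n\left[\omega(\Sigma)+D(\Sigma)\left(\E\max_k|\widehat\zeta_k|+\sqrt{\log(4/\delta)}\right)\right].
\]
This function is continuous, bounded, and bounded away from zero. We may therefore fix $s$ so that $\Lambda:=\Lambda(s)$ satisfies
\begin{equation}
80\,sRH\le\Lambda\le160\,sRH .
\label{eq:cap}
\end{equation}

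\paragraph{One potential for all groups.}
Put $b:=12sR$. We use three independent perturbations:
\[
\gamma\sim N(0,4n\Sigma),\qquad
\zeta_k:=2\sqrt n\,D(\Sigma)\bigl(\widehat\zeta_k+s\sqrt\lambda\,z_k'\bigr),\qquad
\nu\in\R^m\text{ with density }2^{-m}e^{-\|\nu\|_1},
\]
where the $z_k'$ are further standard normals. For a $K\times m$ matrix $S$ with rows $S_k$, define
\begin{equation}
\Phi(S):=\E\left[b\log\sum_{k=1}^K\exp\left(\frac{h(S_k+\gamma+b\nu)+\zeta_k}{b}\right)\right].
\label{eq:potential}
\end{equation}
The function $\Phi$ is convex. It is differentiable because $h$ is Lipschitz and $\nu$ has a density. Row $k$ of $\nabla\Phi(S)$ is $\E[w_kq_k]$, where $w_k$ is the $k$th summand in \eqref{eq:potential} divided by the sum, and $q_k\in\B$ maximizes $q^\top(S_k+\gamma+b\nu)$.

Before round $t$ the state is a matrix $S_{t-1}$. Write row $k$ of $\nabla\Phi(S_{t-1})$ as $w_{t,k}\pi_{t,k}$, where $\pi_{t,k}\in\B$ and the weights $w_{t,k}>0$ sum to one. The current policy and the update are
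\begin{equation}
\pihat_t(x):=\frac{\sum_kf_k(x)w_{t,k}\pi_{t,k}}{\sum_kf_k(x)w_{t,k}},\qquad
\xi_{t,k}:=f_k(X_t)\left(\ghat_t-\bigl(\pihat_t(X_t)^\top\ghat_t\bigr)\one\right),\qquad
S_t:=S_{t-1}+\xi_t .
\label{eq:update}
\end{equation}
The policy is well defined because the groups cover all contexts. It is feasible because $\B$ is convex.

\begin{algorithm}[htbp]
\caption{Perturbed GLHF}
\label{alg:main}
\begin{algorithmic}[1]
\Require $T$, $\delta$, indicators $G_1,\ldots,G_K$, reference $\piref$, radius $\tau$, sampling protocol
\State Choose the score and the matrix $\Sigma$ for the protocol.
\State Observe $n=\lfloor T/2\rfloor$ pilot contexts, choose $s$ by \eqref{eq:cap}, and set $S_0=0$.
\For{$t=1,\ldots,n$}
\State Compute $\nabla\Phi(S_{t-1})$ and save the policy $\pihat_t$ of \eqref{eq:update}.
\State Observe $X_t$, query one pair, and form $\ghat_t$.
\State Compute $\xi_t$ and $S_t$ by \eqref{eq:update}.
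\EndFor
\State \Return $\piout(x)=\frac1n\sum_{t=1}^n\pihat_t(x)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Computation.}
The matrix $\Sigma$ and the cap $s$ are chosen once; we do not analyze the cost of that step. One draw of $(w_kq_k)_k$ takes $K$ linear maximizations over $\B$, each a one-dimensional search over exponential tilts. Since a draw has entrywise $\ell_1$ norm one, averaging $O(n^2(Km+\log(n/\delta)))$ draws per round estimates all $n$ gradients to $\ell_1$ error $1/n$, except with probability $\delta$. Section~\ref{sec:regret} shows that this accuracy suffices.

\section{Why the comparison guarantee holds}
\label{sec:analysis}

The proof has three steps. We first show that the perturbations are large enough to make the potential nearly linear along each update. The mixture in \eqref{eq:update} then cancels the linear part, which bounds every group's sampled advantage. Finally, the same potential bounds the difference between sampled and population advantages. Appendix~\ref{app:tools} states the standard inequalities that we use.

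\subsection{Why two Gaussian perturbations suffice}

Abbreviate $D=D(\Sigma)$, and let $\Omega:=\E h(\gamma)+\E\max_k\zeta_k$. Appendix~\ref{app:pilot} proves that the pilot sample describes the groups well enough.

\begin{lemma}[The pilot sample]
\label{lem:pilot}
With probability at least $1-\delta/4$ over the pilot sample, for all $j,k$,
\begin{gather}
s_k^2p_k\le2,\qquad 1/s_k\le\sqrt{2p_k}+\sqrt{2\lambda}+1/s,\label{eq:pilot-mass}\\
2nD^2\,\E(f_j(X)-f_k(X))^2\le\E(\zeta_j-\zeta_k)^2,\label{eq:pilot-metric}\\
\Omega\le3\Lambda,\qquad\Lambda=O\bigl(\sqrt n\,\CC(\Sigma)\bigr).\label{eq:pilot-width}
\end{gather}
\end{lemma}

From now on, fix such a pilot sample. Call a random $K\times m$ matrix $\xi$ \emph{dominated} if each row has the form $\xi_k=u_k+c_k\one$ with $\|u_k\|_1+|c_k|\le b$, and
\begin{equation}
n\,\E(q^\top\xi_k-q'^\top\xi_j)^2\le\E\bigl((q-q')^\top\gamma\bigr)^2+\E(\zeta_k-\zeta_j)^2
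\qquad\text{for all }j,k\text{ and }q,q'\in\B .
\label{eq:dominated}
\end{equation}
Write $\Rem(S,\xi):=\Phi(S+\xi)-\Phi(S)-\langle\nabla\Phi(S),\xi\rangle$. The next lemma is the main estimate, and Appendix~\ref{app:potential} proves it.

\begin{lemma}[Stability of the potential]
\label{lem:potential}
For every $S$ we have $\Phi(S)\ge\max_kh(S_k)$, and $\Phi(0)\le\Omega+2bH$. If $S$ is fixed and $\xi$ is dominated, then
\[
0\le\Rem(S,\xi)\le2b,\qquad\E[\Rem(S,\xi)]\le100\,\Omega/n .
\]
\end{lemma}

Given the history, the update $\xi_t$ is dominated. By \eqref{eq:score}, its rows have the required form with $\|u_k\|_1+|c_k|\le6sR=b/2$. For the second moment, separate the change of lottery from the change of group:
\[
q^\top\xi_{t,k}-q'^\top\xi_{t,j}
=f_k(X_t)(q-q')^\top\ghat_t+\bigl(f_k(X_t)-f_j(X_t)\bigr)\bigl(q'-\pihat_t(X_t)\bigr)^\top\ghat_t .
\]
Conditioning first on $X_t$ and applying \eqref{eq:score} gives
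\[
\Et(q^\top\xi_{t,k}-q'^\top\xi_{t,j})^2\le2s_k^2p_k\|q-q'\|_\Sigma^2+2D^2\,\E(f_k(X)-f_j(X))^2 .
\]
Now \eqref{eq:pilot-mass} and \eqref{eq:pilot-metric} yield \eqref{eq:dominated}. The centered update $\xi_t':=\Et[\xi_t]-\xi_t$ is also dominated, because centering at most doubles the row bound and does not increase second moments. The same conditioning shows that
\begin{equation}
\Et(q^\top\xi_{t,k}')^2\le\Et(q^\top\xi_{t,k})^2\le s_k^2p_kD^2\le2D^2\qquad\text{for every }k\text{ and }q\in\B .
\label{eq:variance}
\end{equation}

\subsection{Sampled advantage on overlapping groups}
\label{sec:regret}

By \eqref{eq:cap}, $bH\le\Lambda$, so $\Phi(0)\le5\Lambda$. As in GLHF, the choice of mixture gives an exact cancellation:
\[
\langle\nabla\Phi(S_{t-1}),\xi_t\rangle=\sum_kf_k(X_t)w_{t,k}\bigl(\pi_{t,k}-\pihat_t(X_t)\bigr)^\top\ghat_t=0 .
\]
Hence $\Phi(S_n)=\Phi(0)+\sum_t\Rem(S_{t-1},\xi_t)$. The remainders lie in $[0,2b]$, and their conditional means sum to at most $100\Omega$. By \eqref{eq:nonnegative}, with probability at least $1-\delta/4$,
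\begin{equation}
\Phi(S_n)\le5\Lambda+200\Omega+2b\log(4/\delta)=O(\Lambda).
\label{eq:sampled}
\end{equation}
If the policy is built from a gradient estimate with $\ell_1$ error $1/n$, each linear term is at most $b/n$ instead of zero, and the bound remains $O(\Lambda)$.

\subsection{From sampled scores to exploitability}

Let $S_t':=\sum_{i\le t}\xi_i'$. Expanding the potential along this martingale gives
\[
\Phi(S_n')=\Phi(0)+\sum_t\Rem(S_{t-1}',\xi_t')+\sum_t\langle\nabla\Phi(S_{t-1}'),\xi_t'\rangle .
\]
The first two terms total $O(\Lambda)$ with probability at least $1-\delta/4$, exactly as in \eqref{eq:sampled}. Each summand of the last term is a predictable convex combination of variables $q^\top\xi_{t,k}'$. It is therefore a martingale difference bounded by $b$, with conditional variance at most $2D^2$ by \eqref{eq:variance}. Freedman's inequality bounds their sum by $2D\sqrt{n\log(4/\delta)}+b\log(4/\delta)\le3\Lambda$, except with probability $\delta/4$.

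It remains to identify $S_n+S_n'=\sum_t\Et[\xi_t]$. The score is unbiased and $\pi^\top M\pi=0$, so
\begin{equation}
\Et[\xi_{t,k}]=s_kp_k\,\Ek[M(X)\pihat_t(X)].
\label{eq:population}
\end{equation}
Counting the pilot event, we conclude that with probability at least $1-\delta$, for every $k$,
\[
ns_kp_k\Expl_k(\piout)=h(S_{n,k}+S_{n,k}')\le h(S_{n,k})+h(S_{n,k}')\le\Phi(S_n)+\Phi(S_n')=O(\Lambda).
\]
By \eqref{eq:pilot-mass}, \eqref{eq:pilot-width}, and \eqref{eq:cap},
\[
\frac\Lambda{s_k}\le\Lambda\sqrt{2p_k}+\Lambda\sqrt{2\lambda}+\frac\Lambda s
=O\left(\CC(\Sigma)\sqrt{np_k}+\CC(\Sigma)\sqrt H+RH\right).
\]
Since $\Sigma\preceq10R\,\Id$, inequality \eqref{eq:crude} in Appendix~\ref{app:examples} gives $\CC(\Sigma)\sqrt H=O(RH)$. Dividing by $np_k\ge Tp_k/3$ proves \eqref{eq:main} with $\CC(\Sigma)$ in place of $\CC_\star$. The choices of $\Sigma$ in Section~\ref{sec:algorithm} then give Theorem~\ref{thm:upper}.\qed

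\section{Related work}
\label{sec:related}

\paragraph{Distortion and maximal lotteries.}
A lottery with zero exploitability is a maximal lottery \citep{fishburn1984}, known in dueling bandits as a von Neumann winner \citep{dudik2015}. \citet{golz2025} prove that such lotteries have optimal distortion. The groupwise problem is due to \citet{brodkey2026}. From them we take the model, the weighted mixture and its cancellation, the passive score, the averaged output, and the welfare conversion. Their lower bound concerns the limiting distortion factor, whereas ours concerns the number of comparisons.

\paragraph{Learning with overlapping-group guarantees.}
Reductions to sleeping experts give groupwise bounds that grow with $\log K$ \citep{blum2020,tosh2022,acharya2024}. \citet{tosh2022} estimate group masses on half of the sample, and our pilot sample follows their example. \citet{sun2026} show that $\sqrt{\log K}$ is necessary for worst-case families in supervised learning; they also treat fast rates and VC classes. \citet{deng2024} and \citet{okoroafor2026} run perturbed-leader algorithms over group--hypothesis pairs. The latter, building on a Gaussian perturbed leader of Buzaglo and Hazan, attains the optimal mass-weighted rate for VC classes up to logarithmic factors. Those results assume full labels. Ours uses one comparison per user, adapts to each group's mass, and is tight up to a constant for each spanning family and context distribution.

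\paragraph{Gaussian perturbations.}
\citet{abernethy2014} analyze perturbed leaders as smoothed potentials, and our use of the Laplace vector $\nu$ follows the density-shift argument of \citet{kalai2005}. \citet{block2022} perturb by a Gaussian process, and \citet{voitovych2026} analyze Gaussian-perturbed exponential weights. A recent preprint bounds the regret of anisotropic Gaussian perturbations by a Gaussian width \citep{anisotropic2026}. Integration by parts against a soft maximum is the device in Chatterjee's proof of the Sudakov--Fernique inequality \citep{chatterjee2005}. Dominating a product-indexed process by a sum of two processes is the idea behind Chevet's inequality \citep[see][]{vershynin2018}. Lemma~\ref{lem:potential} combines these ideas so that the leading term depends only on second moments. This matters because importance-weighted comparison scores are large and rare.

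\paragraph{Experimental design.}
\citet{katzsamuels2020} choose designs that minimize Gaussian width in linear and combinatorial bandits. \citet{maiti2026} study this width and the benefit of adaptivity in approximate best-arm identification, and \citet{yang2026} characterize minimax regret in linear stochastic optimization by Gaussian width. In those problems the objective is a fixed linear function. Here it depends on the learner's own policy and differs from group to group.

\appendix

\section{The lower bound}
\label{app:lower}

We first choose the lottery at which the learner will be held. We then construct a random instance, reduce success on it to an event about a Gaussian posterior, and bound the three terms of $\CC_\star$ in turn.

\subsection{Choosing a center}

For $\pi\in\B$, let $h_\pi(y):=h(y)-\pi^\top y$. This function is nonnegative and sublinear, and it does not change when a multiple of $\one$ is added to $y$. Also $h_{(\pi+\pi')/2}\ge h_\pi/2$ for $\pi,\pi'\in\B$.

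The cyclic preference will act on an even number of alternatives. If $m$ is odd, let $\mathcal I$ consist of the complements of $\{1\}$, $\{2\}$, and $\{3\}$. If $m$ is even, let it consist of the complements of the six pairs in $\{1,2,3,4\}$. Each $I\in\mathcal I$ is a proper subset of $\mathcal A$ of even size, and each pair of alternatives lies in some $I\in\mathcal I$.

Let $\Sigma_\rho^I$ be $\Sigma_\rho$ with the entries outside $I$ set to zero. Define $Q_\pi^I$ like $Q_\pi$, summing only over pairs inside $I$. A \emph{center} is a pair $(I,\pi^\ast)$ with $I\in\mathcal I$ and $\pi^\ast$ interior. Its \emph{admissible} matrices are all $\Sigma_\rho^I$ under active sampling, and the single matrix $Q_{\pi^\ast}^I$ under passive sampling.

\begin{lemma}[Two centers]
\label{lem:center}
There is a universal $c_1>0$ such that, under either protocol:
\begin{enumerate}
\item Some center satisfies $\E_{\gamma\sim N(0,\Sigma)}[h_{\pi^\ast}(y+\gamma)]\ge c_1\omega_\star$ for all $y\in\R^m$ and all admissible $\Sigma$.
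\item Some center has a random lottery $q\in\B$ with mean $\pi^\ast$ such that $\E\|q-\pi^\ast\|_\Sigma\ge c_1D_\star$ for all admissible $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Active sampling.} Given one design $\rho_I$ for each $I\in\mathcal I$, their average $\bar\rho$ satisfies $\Sigma_{\bar\rho}\preceq6\sum_I\Sigma_{\rho_I}^I$. By subadditivity, some $I$ has $\inf_\rho\omega(\Sigma_\rho^I)\ge\omega_\star/15$, and some $I$ has $\inf_\rho D(\Sigma_\rho^I)\ge D_\star/15$. Use these sets for (a) and (b), respectively.

For (a), let $z$ be standard normal in $\R^m$. The map $(y,\sigma)\mapsto\E h(y+\diag(\sigma)z)$ is convex and even in each $\sigma_a$, hence nondecreasing in each $\sigma_a\ge0$. Since $\rho(a)^{-1/2}$ is convex in $\rho$, the map $(y,\rho)\mapsto\E h(y+\gamma_\rho)$ is convex, where $\gamma_\rho\sim N(0,\Sigma_\rho^I)$. The minimax theorem and the subadditivity of $h$ give
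\[
\max_{\pi\in\B}\inf_{y,\rho}\E h_\pi(y+\gamma_\rho)
=\inf_{y,\rho}\bigl[\E h(y+\gamma_\rho)+h(-y)\bigr]
\ge\inf_\rho\omega(\Sigma_\rho^I).
\]
Take $\pi^\ast$ to be the midpoint of a maximizer and $\piref$. It is interior, and it loses at most a factor of two.

For (b), $\|v\|_{\Sigma_\rho^I}$ is convex in $\rho$, as the Euclidean norm of a vector of nonnegative convex functions. The minimax theorem, applied to probability measures on $\B\times\B$, gives a random pair with $\E\|q_1-q_2\|_{\Sigma_\rho^I}\ge D_\star/15$ for every $\rho$. Let $q$ equal $q_1$, $q_2$, or $\piref$ with probability $1/3$ each. Its mean $\pi^\ast$ is interior, and the triangle inequality gives $\E\|q-\pi^\ast\|_{\Sigma_\rho^I}\ge D_\star/45$.

\emph{Passive sampling.} Here we use $Q_\pi\preceq\sum_IQ_\pi^I$.

For (a), choose $\pi_1\in\B$ and $I$ with $\omega(Q_{\pi_1}^I)\ge\omega_\star/6$. Let $\Xi$ be antisymmetric and supported on $I\times I$, with independent $N(0,R)$ entries above the diagonal. Then $\Xi\pi\sim N(0,Q_\pi^I)$. Let $\tilde q$ be the midpoint of $\piref$ and a measurable maximizer of $q^\top\Xi\pi_1$ over $\B$, and put $\pi_2:=\E\tilde q$. The function
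\[
J(\pi):=\inf_y\E h_{\pi_2}(y+\Xi\pi)
\]
is a seminorm on $\R^m$, because $h_{\pi_2}$ is nonnegative and sublinear and $\Xi$ has the same law as $-\Xi$. Testing with $\tilde q$ gives $J(\pi_1)\ge\E[\tilde q^\top\Xi\pi_1]\ge\omega_\star/12$. Put $\pi_3:=(\pi_1+\pi_2)/2$. Since $\pi_1=2\pi_3-\pi_2$, one of $\pi_2,\pi_3$ has $J\ge\omega_\star/36$; call it $\pi^\ast$. It is interior and $h_{\pi^\ast}\ge h_{\pi_2}/2$, which proves (a).

For (b), choose $\pi_1\in\B$ and $I$ with $D(Q_{\pi_1}^I)\ge D_\star/6$. By the triangle inequality, some $\pi_2\in\B$ has $\|\pi_2\|_{Q_{\pi_1}^I}\ge D_\star/12$. Move both points slightly toward $\piref$, keeping this norm above $D_\star/13$. Let $q$ be uniform on the two points, with mean $\pi^\ast$. Then $(q-\pi^\ast)\wedge\pi^\ast=\pm\frac12\pi_2\wedge\pi_1$, so $\|q-\pi^\ast\|_{Q_{\pi^\ast}^I}\ge D_\star/26$.
\end{proof}

\subsection{A random instance}

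\paragraph{Small margins are Bradley--Terry margins.}
Let $\mathcal M$ be the convex hull of the matrices $(\phi(U_a-U_b))_{a,b}$ over $U\in[0,1]^m$. Replacing $U$ by $\one-U$ shows that $\mathcal M=-\mathcal M$. Suppose $\sum_{a<b}c_{ab}\phi(U_a-U_b)$ vanishes on the cube. Differentiating in $U_a$ and $U_b$ gives $c_{ab}\phi''(U_a-U_b)\equiv0$, so $c_{ab}=0$. Thus $\mathcal M$ spans the antisymmetric matrices and contains a neighborhood of zero among them. Each user answers one query, so the law of the learner's observations depends only on the context distribution and the margins. It is therefore enough to specify small margins on each cell.

\paragraph{The known part.}
Fix a center $(I,\pi^\ast)$. Split $I$ into disjoint ordered pairs $(a,b)$, let $t_a:=e_a-\pi^\ast(a)\one$, and set
\[
F:=\alpha\sum_{(a,b)}(t_at_b^\top-t_bt_a^\top),
\]
with $\alpha>0$ so small that $F$ is interior to $\mathcal M$. For a lottery $q$ we have $t_a^\top q=q(a)-\pi^\ast(a)$, so $F\pi^\ast=0$. Because $\pi^\ast$ is interior and $I\ne\mathcal A$, the restriction $(q-\pi^\ast)_I$ covers a neighborhood of zero as $q$ ranges over $\B$. Hence there is $c_F>0$ with
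\begin{equation}
h(F\pi)\ge c_F\|(\pi-\pi^\ast)_I\|_2\qquad\text{for every lottery }\pi .
\label{eq:forcing}
\end{equation}

\paragraph{The unknown part.}
Let $x$ range over cells, with probabilities $\mu_x$. Draw antisymmetric matrices $\Theta(x)$ independently across cells, and put $\Theta=0$ outside the cells.
\begin{itemize}
\item For active sampling, fix a design $\rho^\circ$ with $D(\Sigma_{\rho^\circ})\le2D_\star$. Let $\Theta_{ab}(x)=\theta_a(x)-\theta_b(x)$, where the $\theta_a(x)\sim N(0,1/(\mu_x\rho^\circ(a)))$ are independent for $a\in I$, and $\theta_a(x)=0$ otherwise.
\item For passive sampling, the entries $\Theta_{ab}(x)\sim N(0,R/\mu_x)$ are independent for $a<b$ in $I$. Entries outside $I\times I$ are zero.
\end{itemize}
In both cases, $\Theta(x)(\pi-\pi^\ast)$ is a linear function of $(\pi-\pi^\ast)_I$ for lotteries $\pi$.

A fair coin decides how a query $\{a,b\}$ is answered. On heads, the answer has margin $F_{ab}$. On tails, $a$ wins if $\Theta_{ab}(x)/\sqrt T$ plus a fresh standard normal is positive. With probability $1-o(1)$, all entries of $\Theta$ are at most $\log T$ in absolute value, and then
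\begin{equation}
M(x)=\frac F2+\frac{\varphi\,\Theta(x)}{\sqrt T}+O\!\left(\frac{\log^3T}{T^{3/2}}\right),
\label{eq:margins}
\end{equation}
where $\varphi>1/3$ is the standard normal density at zero. For large $T$ these margins lie in $\mathcal M$. In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$. They may depend on the quantities fixed in Theorem~\ref{thm:lower}, but not on the learner.

\paragraph{The posterior.}
We reveal extra information in each round. Under passive sampling, reveal the noisy value of $\Theta_{ab}(x)/\sqrt T$. Under active sampling, reveal $\theta_a(x)/\sqrt T$ and $\theta_b(x)/\sqrt T$, each with independent $N(0,1/2)$ noise, and use their difference as that noisy value. Let $\mathcal D$ consist of these observations, the contexts, and all coins of the learner and of the answering procedure. The output $\pihat$ is a function of $\mathcal D$.

Each query is determined by earlier data and the current context, so the likelihood is a product of Gaussian factors. Given $\mathcal D$, the unknown coordinates are therefore independent Gaussians. Their precisions are $\mu_x\rho^\circ(a)+2n_{x,a}/T$ in the active case and $\mu_x/R+n_{x,ab}/T$ in the passive case. Here $n_{x,a}$ and $n_{x,ab}$ count the queries in cell $x$ that contain $a$ and that equal $\{a,b\}$, respectively.

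Call $\mathcal D$ \emph{typical} if each cell receives at most $2T\mu_x$ users and, in the passive case, each $n_{x,ab}\le2T\mu_x/R$. This has probability $1-o(1)$. For typical data, the active precision formulas sum over $a\in\mathcal A$ to at most $9\mu_x$, and normalizing them gives a design $\rho_x$. Each passive precision is at most $3\mu_x/R$. Define
\[
\sigma_x(v)^2:=\mu_x\Var\bigl(v^\top\Theta(x)\pi^\ast\mid\mathcal D\bigr).
\]
For typical data there are thus admissible matrices $\Sigma_x$ with
\begin{equation}
\sigma_x(v)\ge\tfrac13\|v\|_{\Sigma_x}\quad\text{if }\one^\top v=0,
\qquad\qquad
\sigma_x(q-\pi^\ast)\le2D_\star\quad\text{if }q\in\B .
\label{eq:posterior}
\end{equation}
The second inequality holds because posterior variances are at most prior variances.

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $u>0$. Suppose that, on every Bradley--Terry instance, a learner achieves $\max_k\sqrt{Tp_k}\Expl_k(\pihat)\le u$ with probability at least $1-\delta$. We show that, once $T$ is large, this forces $u\ge c_2\CC_\star$ for a universal $c_2>0$. The theorem follows with $c=c_2/2$.

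\paragraph{Success holds the policy at the center.}
The margins are constant on cells, so we may replace $\pihat$ by its average on each cell. Suppose the learner succeeds and the entries of $\Theta$ are at most $\log T$. By \eqref{eq:forcing} and \eqref{eq:margins}, $\Ek[(\pihat(X)-\pi^\ast)_I]=O(\log T/\sqrt T)$ for every $k$. The family is spanning, so the same bound holds for $(\pihat(x)-\pi^\ast)_I$ on every cell. Hence $\Theta(x)\pihat(x)=\Theta(x)\pi^\ast+o(1)$, and
\[
\sqrt{Tp_k}\Expl_k(\pihat)
=h\left(\tfrac12\sqrt{Tp_k}\,F\,\Ek[\pihat(X)]+\varphi\sqrt{p_k}\,\Ek[\Theta(X)\pi^\ast]\right)+o(1).
\]
The argument of $h$ is orthogonal to $\pi^\ast$, so we may replace $h$ by $h_{\pi^\ast}$. Write this argument as $\varphi(y_k+Z_k)$, where $y_k$ is determined by $\mathcal D$ and $Z_k$ is $\sqrt{p_k}\,\Ek[\Theta(X)\pi^\ast]$ minus its posterior mean. For large $T$, we obtain
\[
V:=\max_k\max_{q\in\B}(q-\pi^\ast)^\top(y_k+Z_k)\le3u
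\]
with probability at least $1-\delta-o(1)$. Some typical value of $\mathcal D$ therefore has $\Pr(V\le3u\mid\mathcal D)\ge1-2\delta$. Condition on this value for the rest of the proof.

For a fixed $q\in\B$, jointly over $k$, we can write
\begin{equation}
(q-\pi^\ast)^\top Z_k=\sum_xG_k(x)\sqrt{\mu_x/p_k}\;\sigma_x(q-\pi^\ast)\,z_x
\label{eq:representation}
\end{equation}
with independent standard normals $z_x$. By \eqref{eq:posterior}, each such variable has variance at most $4D_\star^2$. Hence so does $V$, by the Gaussian Poincar\'e inequality. Every median of $V$ is at most $3u$, and a mean lies within one standard deviation of a median. Thus
\begin{equation}
\E V\le3u+2D_\star .
\label{eq:mean}
\end{equation}
All of this holds for any center. We apply it to the two centers of Lemma~\ref{lem:center}.

\paragraph{The width term.}
Use center (a) and fix any group $k$. By \eqref{eq:posterior}, the covariance of $Z_k$ dominates $\frac19\Ek[\Sigma_X]$ on vectors orthogonal to $\one$. The matrix $\Ek[\Sigma_X]$ dominates an admissible $\Sigma$. In the passive case it is admissible itself; in the active case, convexity of $1/t$ lets us use the design $\Ek[\rho_X]$. Jensen's inequality and Lemma~\ref{lem:center}(a) give
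\begin{equation}
3u+2D_\star\ge\E h_{\pi^\ast}(y_k+Z_k)\ge\tfrac13\,\E_{\gamma\sim N(0,\Sigma)}h_{\pi^\ast}(3y_k+\gamma)\ge\tfrac13c_1\omega_\star .
\label{eq:lb-width}
\end{equation}

\paragraph{The confidence term.}
Use center (b), and write $\E_q$ for the average over its random lottery. Then $\E_q[q-\pi^\ast]=0$, and $\E_q\sigma_x(q-\pi^\ast)\ge c_1D_\star/3$ for every cell. Let $t_\delta$ be the $(1-2\delta)$-quantile of the standard normal law. For $\delta\le1/10$, it is at least a universal positive multiple of $\sqrt{\log(1/\delta)}$. Fix $k$. For each $q$, the Gaussian variable $(q-\pi^\ast)^\top(y_k+Z_k)$ is at most $3u$ with probability at least $1-2\delta$. Its standard deviation is at least $\Ek[\sigma_X(q-\pi^\ast)]$, so
\[
3u\ge(q-\pi^\ast)^\top y_k+t_\delta\,\Ek[\sigma_X(q-\pi^\ast)].
\]
Averaging over $q$ removes $y_k$ and leaves
\begin{equation}
3u\ge\tfrac13c_1t_\delta D_\star .
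\label{eq:lb-tail}
\end{equation}

\paragraph{The group term.}
Keep center (b). With the normals in \eqref{eq:representation}, the vector with coordinates $\sum_xG_k(x)\sqrt{\mu_x/p_k}\,z_x$ has the law of $\zeta^\circ$. Let $\kappa$ be the first index of its largest coordinate, and put
\[
\eta_x:=\E\bigl[G_\kappa(x)\sqrt{\mu_x/p_\kappa}\,z_x\bigr].
\]
Neither $\eta_x$ nor the law of $\kappa$ depends on $q$. The coefficient of $z_x$ here is the $x$th coordinate of a subgradient of a convex function of $z$. It is therefore nondecreasing in $z_x$, which gives $\eta_x\ge0$. Also $\sum_x\eta_x=\E\max_k\zeta_k^\circ\ge(\Gamma-1)/2$ by \eqref{eq:absolute}. Choosing the group $\kappa$ in the definition of $V$ gives, for each $q$,
\[
\E V\ge(q-\pi^\ast)^\top\E[y_\kappa]+\sum_x\eta_x\sigma_x(q-\pi^\ast).
\]
Averaging over $q$ and using \eqref{eq:mean},
\begin{equation}
3u+2D_\star\ge\tfrac16c_1D_\star(\Gamma-1).
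\label{eq:lb-groups}
\end{equation}

By \eqref{eq:lb-tail}, both $D_\star\sqrt{\log(1/\delta)}$ and $D_\star$ are at most universal multiples of $u$. By \eqref{eq:lb-width} and \eqref{eq:lb-groups}, so are $\omega_\star$ and $D_\star\Gamma$. Adding these bounds gives $u\ge c_2\CC_\star$.\qed

\section{The comparison scores}
\label{app:score}

Condition on $\mathcal F_{t-1}$ and $X_t$, and write $M=M(X_t)$.

\paragraph{Active sampling.}
Coordinate $c$ of the score has mean $\sum_a\pi(a)M_{ca}=(M\pi)_c$. At most one coordinate is nonzero, so $\E[\ghat_t\ghat_t^\top]$ is diagonal, with entries at most $1/\rho(c)$. Since $\rho(c)\ge1/(3m)$, we obtain \eqref{eq:score}. Moreover $\Sigma_\rho\preceq3\Sigma_{\rho_i}$ for $i=1,2$, so $\CC(\Sigma)\le2\sqrt3\,\CC_\star$. Under BTR's protocol, each ordered pair $(a,c)$ with $a\ne c$ has probability $\pi(a)/(m-1)$. The mean is again $M\pi$, and the diagonal entries are at most $m-1$.

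\paragraph{Passive sampling.}
Each pair has probability $1/R$. Coordinate $c$ therefore has mean $\sum_a\pi(a)M_{ca}$, and $\E(v^\top\ghat_t)^2=R\|v\wedge\pi\|^2=v^\top Q_\pi v$. Clearly $\|\ghat_t\|_1\le R$ and $\Sigma\preceq10R\,\Id$. Subadditivity gives $\CC(\Sigma)\le2\sqrt5\,\CC_\star$.

It remains to show that $Q_\pi\preceq\Sigma$ for every $\pi\in\B$. Write $v=c\pi_1+v_\perp$ with $v_\perp$ orthogonal to $\pi_1$. By the choice of $\pi_1$, every $\pi'\in\B$ satisfies $\|v_\perp\wedge\pi'\|\le\|v_\perp\|_2\|\pi_1\|_2=\|v\wedge\pi_1\|$. Using this twice, together with the choice of $\pi_2$,
\[
\|v\wedge\pi\|\le|c|\,\|\pi_1\wedge\pi_2\|+\|v\wedge\pi_1\|\le\|v\wedge\pi_2\|+2\|v\wedge\pi_1\| .
\]
The Cauchy--Schwarz inequality now gives $Q_\pi\preceq5(Q_{\pi_1}+Q_{\pi_2})$.

\section{Standard inequalities}
\label{app:tools}

\paragraph{Martingales.}
Let $Z_t\in[0,b]$ be adapted, with $\sum_t\Et[Z_t]\le u$ almost surely. Since $e^z\le1+2z$ on $[0,1]$, the process $\exp(\sum_t(Z_t-2\Et[Z_t])/b)$ is a supermartingale. As in BTR's analysis, Markov's inequality gives
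\begin{equation}
\Pr\Bigl(\sum_tZ_t>2u+bx\Bigr)\le e^{-x}.
\label{eq:nonnegative}
\end{equation}
We also use the inequality of \citet{freedman1975}. If martingale differences are bounded by $b$ and their conditional variances sum to at most $v$, then their sum exceeds $\sqrt{2vx}+bx$ with probability at most $e^{-x}$.

\paragraph{Gaussian vectors.}
The following facts can be found in \citet{vershynin2018} and \citet{boucheron2013}. For $\gamma\sim N(0,\Sigma)$ and a smooth map $\psi$ with bounded Jacobian $\nabla\psi$, integration by parts gives $\E[\gamma^\top\psi(\gamma)]=\E\tr(\Sigma\,\nabla\psi(\gamma))$. The Poincar\'e inequality implies that a supremum of jointly Gaussian variables, with arbitrary bounded means, has variance at most the largest of their variances. The Sudakov--Fernique inequality states that centered Gaussian vectors with $\E(Y_j-Y_k)^2\le\E(Y_j'-Y_k')^2$ for all $j,k$ satisfy $\E\max_kY_k\le\E\max_kY_k'$. The maximum of $K$ standard normals has mean at most $\sqrt{2\log K}$. Finally, $\max_k|Y_k|\le|Y_1|+\max_kY_k-\min_kY_k$, so a centered Gaussian vector with $\Var(Y_1)\le1$ satisfies
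\begin{equation}
\E\max_k|Y_k|\le1+2\,\E\max_kY_k .
\label{eq:absolute}
\end{equation}

\paragraph{The minimax theorem.}
Consider a function on the product of two convex sets, the first of them compact. If it is continuous and concave in the first argument, and continuous and convex in the second, then $\max\inf=\inf\max$ \citep{sion1958}.

\section{Proof details for the comparison guarantee}

\subsection{The pilot sample}
\label{app:pilot}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Let $P$ be the context distribution and $\widehat P$ the empirical distribution of the pilot sample. For a fixed set $E$, we have $\E e^{n\widehat P(E)}\le e^{2nP(E)}$ and $\E e^{-n\widehat P(E)}\le e^{-nP(E)/2}$. Each of the inequalities
\[
\widehat P(E)\le2P(E)+\lambda,\qquad P(E)\le2\widehat P(E)+\lambda
\]
therefore fails with probability at most $e^{-n\lambda/2}\le(\delta/4K)^2$. With probability at least $1-\delta/4$, both hold for all of the at most $2K^2$ sets $G_j\cap G_k$ and $G_j\setminus G_k$. This event does not involve $s$. Taking $E=G_k$ gives \eqref{eq:pilot-mass}.

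The function $(f_j-f_k)^2$ is a combination of the indicators of three such sets, with coefficients in $[0,s^2]$. Hence
\begin{equation}
\widehat P(f_j-f_k)^2\le2P(f_j-f_k)^2+3\lambda s^2,\qquad
P(f_j-f_k)^2\le2\widehat P(f_j-f_k)^2+3\lambda s^2 .
\label{eq:two-sided}
\end{equation}
For $j\ne k$ we have $\E(\zeta_j-\zeta_k)^2=4nD^2(\widehat P(f_j-f_k)^2+2\lambda s^2)$, so the second inequality gives \eqref{eq:pilot-metric}.

By the first inequality in \eqref{eq:two-sided}, the increments of $\widehat\zeta$ are dominated by those of the vector with coordinates $s_k\sqrt{2p_k}\,\zeta_k^\circ+s\sqrt{2\lambda}\,z_k'$, where $\zeta^\circ$ and $z'$ are independent. Since $s_k\sqrt{2p_k}\le2$ and $\log K\le H$, the Sudakov--Fernique inequality gives $\E\max_k\widehat\zeta_k\le2\Gamma+4sH/\sqrt n$. Apply \eqref{eq:absolute}, and note that $D\le\sqrt{20R}\le5R$ by \eqref{eq:score}:
\[
\Lambda\le\sqrt n\left[\omega(\Sigma)+D\bigl(4\Gamma+1+\sqrt{\log(4/\delta)}\bigr)\right]+40\,sRH .
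\]
By \eqref{eq:cap}, the last term is at most $\Lambda/2$. As $\Gamma\ge3/4$, we obtain $\Lambda=O(\sqrt n\,\CC(\Sigma))$. Finally,
\[
\Omega\le2\Lambda+2\sqrt n\,Ds\sqrt{2\lambda\log K}\le2\Lambda+29\,sRH\le3\Lambda .\qedhere
\]
\end{proof}

\subsection{Stability of the potential}
\label{app:potential}

We will use the KL variational inequality
\begin{equation}
h(y)\le\frac1\eta\Bigl(\tau+\log\sum_a\piref(a)e^{\eta y_a}\Bigr),\qquad\eta>0 .
\label{eq:variational}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
The perturbations are centered, so Jensen's inequality gives $\Phi(S)\ge h(S_k)$. Taking $\eta=1/2$ in \eqref{eq:variational} gives $\E h(\nu)\le2\tau+2\log(4/3)$. By subadditivity of $h$,
\[
\Phi(0)\le\Omega+b\log K+b\,\E h(\nu)\le\Omega+2bH .
\]
The potential is convex and $1$-Lipschitz for the entrywise maximum norm, so $0\le\Rem(S,\xi)\le2b$.

To bound the expected remainder, divide $S,\xi,\gamma,\zeta$ by $b$, so that $b=1$. We take $\xi$ to be independent of the perturbations. Replace $h$ in \eqref{eq:potential} by $h^\epsilon(y):=\E h(y+\epsilon z)$, with $z$ standard normal. This function is smooth and convex, its gradient lies in $\B$, its Hessian is bounded, and $h^\epsilon(y+c\one)=h^\epsilon(y)+c$. As $\epsilon\downarrow0$, the modified potentials converge pointwise to $\Phi$. Their gradients converge too, since all these functions are convex and differentiable. It therefore suffices to prove the bound for each $\epsilon>0$, with the original $\Omega$.

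\emph{Expanding the soft maximum.}
Fix the perturbations and $\xi$. Put $y_k:=S_k+\gamma+\nu$, and let $w_k\propto\exp(h^\epsilon(y_k)+\zeta_k)$ sum to one. Define
\[
q_k:=\nabla h^\epsilon(y_k),\quad N_k:=\nabla^2h^\epsilon(y_k),\quad
a_k:=q_k^\top\xi_k,\quad r_k:=h^\epsilon(y_k+\xi_k)-h^\epsilon(y_k)-a_k ,
\]
and $\bar a:=\sum_kw_ka_k$. The remainder is the average over the perturbations of $\log\sum_kw_ke^{x_k}$, where $x_k:=a_k-\bar a+r_k$. We have $|x_k|\le2$ and $0\le r_k\le2$. Hence $e^{x_k}\le1+x_k+2x_k^2$ and $x_k^2\le2(a_k-\bar a)^2+4r_k$, which give
\begin{equation}
\log\sum_kw_ke^{x_k}\le9\sum_kw_kr_k+2\sum_{j,k}w_jw_k(a_j-a_k)^2 .
\label{eq:expansion}
\end{equation}

\emph{Shifting the Laplace vector.}
With $\xi_k=u_k+c_k\one$, Taylor's formula reads
\[
r_k=\int_0^1(1-\theta)\,u_k^\top\nabla^2h^\epsilon(y_k+\theta u_k)\,u_k\,\mathrm d\theta .
\]
Fix $k$ and $\theta$, and substitute $\nu'=\nu+\theta u_k$ in the expectation over $\nu$. The density changes by a factor of at most $e$, since $\|u_k\|_1\le1$. Every $h^\epsilon(y_j)$ changes by at most one, so $w_k$ changes by a factor of at most $e^2$. The integrand is nonnegative and $N_k\one=0$, so
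\begin{equation}
\E_\nu[w_kr_k]\le\frac{e^3}2\,\E_\nu[w_k\,\xi_k^\top N_k\xi_k].
\label{eq:shift}
\end{equation}

\emph{Averaging over the update.}
Let $\Sigma_\gamma$ be the covariance of $\gamma$, and let $\Delta_{jk}:=\E(\zeta_j-\zeta_k)^2$. The quantities $w_k,q_k,N_k$ do not depend on $\xi$. By \eqref{eq:dominated},
\[
n\,\E_\xi(a_j-a_k)^2\le\|q_j-q_k\|_{\Sigma_\gamma}^2+\Delta_{jk}.
\]
Every vector $v$ orthogonal to $\one$ is a multiple of a difference of feasible lotteries. The case $j=k$ of \eqref{eq:dominated} thus gives $n\E(v^\top\xi_k)^2\le\|v\|_{\Sigma_\gamma}^2$ for all such $v$. Applying this to the eigenvectors of $N_k$ with positive eigenvalue yields $n\,\E_\xi[\xi_k^\top N_k\xi_k]\le\tr(\Sigma_\gamma N_k)$. Since $9e^3/2<100$, inequalities \eqref{eq:expansion} and \eqref{eq:shift} imply
\begin{equation}
n\,\E[\Rem(S,\xi)]\le100\,\E\Bigl[\sum_kw_k\tr(\Sigma_\gamma N_k)+\frac12\sum_{j,k}w_jw_k\bigl(\|q_j-q_k\|_{\Sigma_\gamma}^2+\Delta_{jk}\bigr)\Bigr].
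\label{eq:curvature}
\end{equation}

\emph{Integrating by parts.}
Let $\bar q:=\sum_kw_kq_k\in\B$. Its Jacobian with respect to $\gamma$ is
\[
\sum_kw_kN_k+\frac12\sum_{j,k}w_jw_k(q_j-q_k)(q_j-q_k)^\top .
\]
The Jacobian of $w$ with respect to $\zeta$ is $\frac12\sum_{j,k}w_jw_k(e_j-e_k)(e_j-e_k)^\top$. Gaussian integration by parts shows that the expectation on the right of \eqref{eq:curvature} equals
\[
\E[\gamma^\top\bar q]+\E[\zeta^\top w]\le\E h(\gamma)+\E\max_k\zeta_k=\Omega .\qedhere
\]
\end{proof}

\section{Explicit bounds on the comparison complexity}
\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) Suppose $\Sigma\preceq\sigma^2\Id$. Jensen's inequality in \eqref{eq:variational} gives $\omega(\Sigma)\le\tau/\eta+\eta\sigma^2/2$ for every $\eta>0$, so $\omega(\Sigma)\le\sigma\sqrt{2\tau}$. For $q,q'\in\B$ we have $\|q-q'\|_2^2\le\|q-q'\|_1^2/2\le\min\{2,4\tau\}$, by Pinsker's inequality. Each $\zeta_k^\circ$ is standard normal, so $3/4\le\Gamma\le\sqrt{2\log(2K)}$. The Cauchy--Schwarz inequality combines these bounds into
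\begin{equation}
\CC(\Sigma)\le3\sigma\sqrt H .
\label{eq:crude}
\end{equation}
The uniform design has $\Sigma_\rho=m\Id$, and $Q_\pi\preceq\binom m2\Id$. This proves (a), and also $\CC_\star\le3\sqrt{RH}$.

(b) Let $q\in\B$ and $v=q-\piref$. For $x\ge-1$,
\[
(1+x)\log(1+x)-x\ge\tfrac12|x|\log(1+|x|).
\]
For $x\ge0$ this is the bound $\log(1+x)\ge2x/(2+x)$; for $x<0$ the left side is at least $x^2/2$. Summing with $x=mv_a$ gives $\sum_a|v_a|\log(1+m|v_a|)\le2\tau$. Let $t>0$ solve $t\log(1+mt)=2\tau$. Then $|v_a|\le t$ for every $a$. Since $x/\log(1+mx)$ is increasing,
\[
\|v\|_2^2\le\frac{2\tau t}{\log(1+mt)}=t^2 .
\]
From $mt^2\ge2\tau$ we get $mt\ge\sqrt{2m\tau}$, and so $t\le r$. Thus $\B$ has Euclidean diameter at most $2r$, and $\|q\|_2^2\le1/m+r^2$. The uniform design in the active case, and every $Q_\pi$ in the passive case, therefore give covariances at most $R'\Id$. Part (b) follows as in (a).

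(c) Apply \eqref{eq:variational} with $y_a=a$ and $\eta=\frac12\log2$. This gives
\begin{equation}
\sum_aa\,q(a)=O(1+\tau)\qquad\text{uniformly over }q\in\B .
\label{eq:first-moment}
\end{equation}
Take $\rho(a)\propto a^{-3/2}$, so that $1/\rho(a)\le3a^{3/2}$. Then $\|q\|_{\Sigma_\rho}\le\sqrt3\sum_aa\,q(a)$, which bounds $D(\Sigma_\rho)$. For $\gamma\sim N(0,\Sigma_\rho)$, we have $\E(\gamma_a/a)^8=O(a^{-2})$. Hence $\E\max_a|\gamma_a|/a\le(\sum_a\E(\gamma_a/a)^8)^{1/8}=O(1)$, and \eqref{eq:first-moment} bounds $\omega(\Sigma_\rho)$.

(d) We use two results from \citet[Chapter~8]{vershynin2018}. A class of VC dimension at most $v$ has $L^2(P)$ covering numbers at most $(2/\epsilon)^{O(v)}$ for $\epsilon\in(0,1)$. Dudley's inequality bounds the expected maximum of a centered Gaussian process by a constant times $\int_0^\infty\sqrt{\log N(\epsilon)}\,\mathrm d\epsilon$, where $N(\epsilon)$ is the covering number in the process's $L^2$ metric. For $\zeta^\circ$, this metric is
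\[
\bigl\|G_j/\sqrt{p_j}-G_k/\sqrt{p_k}\bigr\|_{L^2(P)}\le2\|G_j-G_k\|_{L^2(P)}/\sqrt{p_{\min}},
\]
and its diameter is at most $\sqrt2$. Thus $\log N(\epsilon)=O(v\log(4/(\epsilon\sqrt{p_{\min}})))$. Integrating and applying \eqref{eq:absolute} proves (d).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:infinite}]
(a) By \eqref{eq:first-moment}, there is $m'\le m$ with $m'=O((1+\tau)/\varepsilon)$ such that every feasible lottery puts mass at most $\varepsilon/4$ on the alternatives beyond $m'$. On $\{1,\ldots,m'\}$, let $\rho$ be the average of the uniform lottery and the lottery proportional to $a^{-3/2}$. Run the active algorithm with this $\rho$, with $R=m'$, and with $\Sigma$ equal to $\diag(1/\rho(a))$ on the first $m'$ coordinates and zero elsewhere.

All of \eqref{eq:score} still holds, except that the coordinates of the mean beyond $m'$ are now zero. Section~\ref{sec:analysis} uses the mean only in \eqref{eq:population}. The truncation changes $q^\top\Et[\xi_{t,k}]$ by at most $s_kp_k\varepsilon/2$ for $q\in\B$, because both $q$ and $\pihat_t(x)$ are feasible. The calculation for Proposition~\ref{prop:examples}(c) applies to this $\Sigma$. Therefore
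\[
\Expl_k(\piout)\le\frac\varepsilon2+O\!\left((1+\tau)\sqrt{\frac{\log(2K/\delta)}{Tp_k}}+\frac{(1+\tau)H}{\varepsilon Tp_k}\right),
\]
which is at most $\varepsilon$ at the stated sample size.

(b) Put $H':=\tau+v\log T+\log(1/\delta)$. Observe the contexts of $\lfloor T/2\rfloor$ users, and keep one representative group for each labeling that the family induces on them. By the Sauer--Shelah lemma there are at most $(eT)^v$ representatives. The symmetric differences of groups have VC dimension $O(v)$. The $\epsilon$-net theorem \citep{blumer1989} therefore shows that, with probability at least $1-\delta/2$, every symmetric difference containing none of these contexts has mass at most $\eta=O(H'/T)$.

Add the universal group, which raises the VC dimension by at most one. Run Algorithm~\ref{alg:main} on the remaining users with confidence parameter $\delta/2$, and bound $\Gamma$ by Proposition~\ref{prop:examples}(d). Let $\CC_\star$ be the complexity of this finite family. A group $G$ of mass $p$ has a representative $G'$ of mass $p'\le p+\eta$. Margins lie in $[-1,1]$, so
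\[
p\Expl_G(\piout)\le p'\Expl_{G'}(\piout)+\eta
\le O\!\left(\CC_\star\sqrt{\frac{p+\eta}{T}}+\frac{RH'}T\right).
\]
Since $\CC_\star=O(\sqrt{RH'})$, the term $\CC_\star\sqrt{\eta/T}$ is $O(RH'/T)$. Dividing by $p$ completes the proof.
\end{proof}

\end{document}
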